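# Monotone Empirical Bayes Tests From Truncated Data: Optimal Rates and a Sharp Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract:** The past observations available to an empirical Bayes procedure are often only those which passed a filter, such as the statistically significant ones. The critical point of the Bayes test may then lie where there are no data. We determine how well it can be learned. For every continuous one-parameter exponential family on $(a,b)$, the optimal rate of the regret is $n^{-\omega+o(1)}$. Here $\omega$ is the harmonic measure of the observed set in the strip $a<\operatorname{Re}z<b$, evaluated at the critical point. A monotone test based on a sequence of extrapolating kernels attains this rate.

For the normal family we find the exact order of the regret under one-sided and two-sided significance filters. We also prove that $n$ significant results reveal the prior up to $(2/\pi)\sqrt{\ln n}+o(1)$ standard errors from the filter, and no further. Thus, with a two-sided cutoff $t$, uniformly good decisions become possible at $n=\exp\{\pi^2t^2/4+o(t)\}$. The same holds for estimating the proportion of unreported results.

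AMS Classification: 62C12, 62C20.

Keywords: Empirical Bayes, truncation, publication bias, harmonic measure, optimal rate of convergence, phase transition.

## 1. Introduction.

Let $X$ have the density

$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad -\infty\le a<x<b\le\infty, \tag{1.1}$$

with $h$ continuous and positive. The parameter ranges over the natural parameter space $\Omega$ and has an unknown prior $G$ with finite mean. Given an interior point $\theta_0$ of $\Omega$, we must choose between $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$. A wrong choice costs $|\theta-\theta_0|$ and a correct one costs nothing. The Bayes test $\delta_G$ accepts $H_1$ when $X$ exceeds a critical point $c_G$. An empirical Bayes test $\delta_n$ uses $n$ past observations in place of $G$. Its regret $r_n(G,\delta_n)$ is its Bayes risk, averaged over the past, minus the Bayes risk of $\delta_G$.

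The classical theory draws the past observations from the marginal density $f_G=\int f(\cdot|\theta)dG(\theta)$. In this paper a past observation is recorded only if it falls in a known set $S$. So $X_1,\dots,X_n$ are independent with density

$$f_G(x)I_S(x)/F_G(S),\qquad F_G(S)=\int_Sf_G(x)dx. \tag{1.2}$$

We take $S$ to be a finite union of nondegenerate intervals, closed in $(a,b)$. The number of unrecorded cases is unknown. The present pair $(\theta,X)$ is independent of the past and is not filtered. The leading example is $X\sim N(\theta,1)$ with $S=\{|x|\ge t\}$ or $S=[t,\infty)$, where a literature which prints only significant results is used to interpret a new study.

If $c_G\notin S$, no past observation is near the point where the decision changes. The prior is still identified, because $f_G/h$ is analytic. We ask how much can actually be learned, and give three answers.

First, let $\omega(x)$ be the probability that a planar Brownian motion started at $x$ hits $S$ before it leaves the strip $a<\operatorname{Re}z<b$. The optimal rate is $n^{-\omega(c_G)+o(1)}$, whatever $h$ may be (Theorems 4.1 and 5.1). For instance, if $(a,b)=(0,\infty)$, $S=[t,\infty)$ and $c_G<t$, the exponent is $(2/\pi)\arcsin(c_G/t)$.

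Second, the normal family has $\omega\equiv1$, and we determine the remaining factor up to constants (Theorem 6.1). For $c_G\notin S$ the optimal regret has the order $\rho_n(c_G)$. For $S=\{|x|\ge t\}$,

$$\rho_n(x)=\frac{1+x^2\ln n}{n}\exp\Big\{2\sqrt{(t^2-x^2)\ln n}\Big\}. \tag{1.3}$$

For $S=[t,\infty)$, with $d=t-x$,

$$\rho_n(x)=\frac{(\ln n)^{3/2}}{n}\exp\Big\{\sqrt{\frac{32d}{3\pi}}\,(\ln n)^{3/4}-\frac{\sqrt{6\pi d^3}}{5}\,(\ln n)^{1/4}\Big\}. \tag{1.4}$$

Third, the normal family has a sharp horizon at distance

$$d_n^*=\frac2\pi\sqrt{\ln n} \tag{1.5}$$

from $S$. For any fixed $\epsilon>0$, the prior can be recovered, up to normalization, within distance $d_n^*-\epsilon$. An arbitrary change of the prior beyond distance $d_n^*+\epsilon$ can be concealed by a further change of vanishing mass (Theorem 6.2). This yields necessary and sufficient conditions on $t$ and $n$ for the regret to vanish uniformly over all priors (Theorem 6.3).

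The empirical Bayes approach is due to Robbins (1956). For untruncated data, rates in our testing problem were obtained by Johns and Van Ryzin (1972) and Van Houwelingen (1976). Liang (2000) obtained $(\ln n)^{3/2}/n$ for the normal family. Gupta and Li (2001) obtained $(\ln n)^{3+\epsilon}/n$ for all of (1.1) by letting the order of the kernel grow with $n$. Their paper is our starting point, since the analyticity which makes their kernels accurate also permits extrapolation. Sharp results for squared error loss, again without truncation, are in Polyanskiy and Wu (2021) and Chen and Wu (2026).

Selection by significance was studied by Hedges (1984) and Andrews and Kasy (2019). Mixtures of the form (1.2) are fitted by Bartoš and Schimmack (2022) and by Chen, Guan, van Zwet and Ignatiadis (2025); see also Greenshtein and Ritov (2026). We know of no earlier optimal rates for our problem under (1.2).

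The role of harmonic measure in analytic continuation is classical; see Demanet and Townsend (2019) and Trefethen (2020). Extrapolation of entire functions from noisy data, to distances that are powers of a logarithm, was studied by Ibragimov (2001) and Batenkov, Demanet and Mhaskar (2019). Daskalakis, Kontonis, Tzamos and Zampetakis (2021) extrapolate smooth truncated densities. For the species problem, Orlitsky, Suresh and Wu (2016) found the order of the prediction range, and Polyanskiy and Wu (2019) found rates by complex analysis. Our pairing of kernels with two-point subproblems follows Donoho and Liu (1991). Our normal kernels adapt Carleman's formula (see Aizenberg (1993)) and the factorization method of Wiener (1949).

Section 2 collects preliminary facts and Section 3 defines the kernels. The test and its rate are given in Section 4, and the matching lower bound in Section 5. Section 6 treats the normal family. The proofs are in Section 7, except for three analytic lemmas proved in the appendix.

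## 2. Preliminary.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants which do not depend on $n$, and $n$ is always large. For a finite signed measure $\Delta$ on $\Omega$, let $\|\Delta\|_{\rm tv}$ be its total variation and $\|\Delta\|=\int(1+|\theta|)d|\Delta|$. Neighborhoods of priors refer to the second norm. Put

$$\alpha_\Delta(z)=\int c(\theta)e^{\theta z}d\Delta(\theta),\qquad f_\Delta=h\alpha_\Delta,\qquad w_\Delta=\theta_0\alpha_\Delta-\alpha_\Delta'.$$

Thus $w_\Delta=\int w_\theta\,d\Delta(\theta)$, where $w_\theta(x)=(\theta_0-\theta)c(\theta)e^{\theta x}$. If $\delta_n(x)$ is the probability of accepting $H_1$, then $\delta_G=I_{[w_G\le0]}$ and

$$r_n(G,\delta_n)=E\int_a^b|\delta_n-\delta_G|\,|w_G|\,h\,dx. \tag{2.1}$$

Let $[a',b']\subset(a,b)$. For $x\in[a',b']$, the reciprocal of $c(\theta)e^{\theta x}$ is $\int e^{\theta(u-x)}h(u)du$. This is at least the smaller of $\int_a^{a'}h$ and $\int_{b'}^bh$. Hence $\alpha_\Delta$ is analytic in $\Sigma=\{a<\operatorname{Re}z<b\}$, and by Cauchy's estimates

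$$|\alpha_\Delta^{(j)}(z)|\lesssim\|\Delta\|_{\rm tv}\qquad(a'\le\operatorname{Re}z\le b',\ \ j\le2). \tag{2.2}$$

Let $\mathcal G$ be the set of priors with finite mean for which $w_G$ takes both signs. We have $w_G=\alpha_G(\theta_0-\phi_G)$, where $\phi_G$ is the posterior mean and $\phi_G'$ is the posterior variance. So for $G\in\mathcal G$ the zero $c_G$ of $w_G$ is unique and $w_G'(c_G)<0$. By (2.2), each $G_0\in\mathcal G$ has a neighborhood $\mathcal U\subset\mathcal G$ on which, uniformly,

$$|c_G-c_{G_0}|\lesssim\|G-G_0\|,\qquad |w_G(x)|\asymp|x-c_G|\ \text{ for $x$ within a fixed distance of } c_G. \tag{2.3}$$

If $\mathcal U$ is small, its members give mass at least $1/2$ to a fixed compact subset of $\Omega$. Then $\alpha_G(x)\gtrsim e^{-C|x|}$, and the monotonicity of $\phi_G$ gives

$$|w_G(x)|\gtrsim e^{-C|x|}\min\{|x-c_G|,1\},\qquad a<x<b. \tag{2.4}$$

The function $\omega$ of Section 1 is defined at every $z\in\Sigma$. It is the harmonic measure of $S$ in $\Sigma$. It is continuous and positive, it equals 1 on $S$, and it equals 1 everywhere if $(a,b)=\mathbb R$. We use two classical facts for a strip or half-plane $\Sigma$; see Ransford (1995, Chapter 4) and Saff and Totik (1997, Section II.5).

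* *Two-constants theorem.* If $\alpha$ is analytic, $|\alpha|\le M$ on $\Sigma$ and $|\alpha|\le M\eta$ on $S$, then $|\alpha(z)|\le M\eta^{\omega(z)}$.
* *Equilibrium potential.* If $S$ is compact in $\Sigma$, then $\omega=\int\mathfrak g(\cdot,x)d\mu(x)$ for a finite positive measure $\mu$ on $S$. Here $\mathfrak g$ is the Green function of $\Sigma$.

**Remark 2.1.** Suppose that a past result is reported with an unknown probability which is constant on $S$ and arbitrary elsewhere. Discarding the observations outside $S$ gives (1.2), so our upper bounds apply, with $n$ the number retained. The lower bounds apply too, since that probability may vanish outside $S$.

## 3. Kernel Sequences For Extrapolation.

Only the sign of $w_G(x)$ matters, so it suffices to estimate $w_G(x)/F_G(S)$. For a measurable $K$ on $S$, let $e_n(K,x)$ be the smallest $e$ such that

$$\Big|\int_SK(u)f(u|\theta)du-w_\theta(x)\Big|\le e,\qquad \int_SK(u)^2f(u|\theta)du\le ne^2\qquad\text{for all }\theta\in\Omega. \tag{3.1}$$

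These conditions take the place of the usual moment conditions on a kernel. Put $e_n(x)=\inf_Ke_n(K,x)$ and $\bar e_n(x)=2e_n(x)+2/n$. The minimization is convex and does not involve $G$.

**Lemma 3.1.** *For every $\epsilon>0$ and compact $I\subset(a,b)$, we have $e_n(x)\le n^{-\omega(x)/2+\epsilon}$ on $I$ for all large $n$.*

By (2.2), the functions $e_n(K,\cdot)$ are locally Lipschitz, uniformly in $K$. So we can choose kernels, piecewise constant in $x$, which satisfy (3.1) with $e=\bar e_n(x)/2$. Replace such a kernel by zero wherever its modulus exceeds $ne$. By the second inequality in (3.1), this changes the first integral by at most $e$. The resulting kernel $K_n(u,x)$ is jointly measurable, satisfies (3.1) with $e=\bar e_n(x)$, and is bounded by $n\bar e_n(x)$. Define

$$W_n(x)=\frac1n\sum_{j=1}^nK_n(X_j,x).$$

## 4. A Monotone Test For The General Exponential Family.

Let $I_n=[c_{1n},c_{2n}]\subset(a,b)$. Define a preliminary test $\delta_n^0$ to be 0 to the left of $I_n$, 1 to the right of $I_n$, and $I_{[W_n\le0]}$ on $I_n$. Following Karlin and Rubin (1956), we replace it by the monotone test of the same size:

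$$\delta_n(x)=I_{[x\ge c_n]},\qquad\text{where}\quad\int_{c_n}^bf(x|\theta_0)dx=\int_a^b\delta_n^0(x)f(x|\theta_0)dx. \tag{4.1}$$

**Lemma 4.1.** *For every prior with finite mean,*

$$r_n(G,\delta_n)\le2\int_{I_n}|w_G|\exp\Big\{-\frac{|w_G|}{7\bar e_n}\Big\}h\,dx+\int_a^{c_{1n}}w_G^-h\,dx+\int_{c_{2n}}^bw_G^+h\,dx.$$

By Lemma 3.1 we may let $I_n\uparrow(a,b)$ so slowly that $\bar e_n(x)\le(\ln n)^{-4}$ and $|x|\le\sqrt{\ln\ln n}$ on $I_n$. This is the localization device of Gupta and Li (2001). We make this choice whenever $S$ is fixed.

**Lemma 4.2.** *Uniformly for $G$ in a small neighborhood of any $G_0\in\mathcal G$,*

$$r_n(G,\delta_n)\lesssim\sup\{\bar e_n(x)^2:|x-c_G|\le1/\ln n\}.$$

Lemmas 3.1 and 4.2 give the first theorem.

**Theorem 4.1.** *For every family (1.1), every $G\in\mathcal G$ and every $\epsilon>0$, the monotone test (4.1) satisfies*

$$r_n(G,\delta_n)\le n^{-\omega(c_G)+\epsilon}$$

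*for all large $n$. The bound is locally uniform in $G$.*

**Remark 4.1.** Let $(a,b)=(0,\infty)$. If $S=[t,\infty)$, then $\omega(z)=(2/\pi)\operatorname{Re}\arcsin(z/t)$, since this bounded harmonic function has the right boundary values. If $S=(0,t]$, inversion gives $\omega(x)=(2/\pi)\arcsin(t/x)$ for $x>t$.

## 5. Lower bound.

We now allow all empirical Bayes tests $\delta_n^*$, monotone or not. Given $G_*\in\mathcal G$, call a sequence of signed measures $\Delta_n$ a *perturbation of size $\epsilon_n$* if

$$\|\Delta_n\|=o\Big(\frac1{\ln n}\Big),\qquad\int_S\frac{f_{\Delta_n}^2}{f_{G_*}}\,dx\lesssim\frac1n,\qquad|w_{\Delta_n}(x)|\gtrsim\epsilon_n\ \text{ for }|x-c_{G_*}|\le\frac1{\ln n}. \tag{5.1}$$

Let $\Delta_n=\Delta_n^+-\Delta_n^-$ be the Jordan decomposition, and let $G_n^\pm$ be the priors proportional to $G_*+\Delta_n^\pm$.

**Lemma 5.1.** *For a perturbation of size $\epsilon_n$, the priors $G_n^\pm$ tend to $G_*$, their critical points are within $1/\ln n$ of $c_{G_*}$, and*

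$$\inf_{\delta_n^*}\max_\pm r_n(G_n^\pm,\delta_n^*)\gtrsim\epsilon_n^2.$$

**Lemma 5.2.** *For every $G_*\in\mathcal G$ and $\epsilon>0$ there is a perturbation of size $n^{-\omega(c_{G_*})/2-\epsilon}$.*

**Theorem 5.1.** *Consider any family (1.1).*

(i) *For every $G_0\in\mathcal G$ and $\epsilon>0$ there are priors $G_n^\pm\to G_0$ such that, for all large $n$,*

$$\inf_{\delta_n^*}\max_\pm r_n(G_n^\pm,\delta_n^*)\ge n^{-\omega(c_{G_0})-\epsilon}.$$

(ii) *For every sequence of tests $\delta_n^*$, the priors satisfying*

$$\limsup_{n\to\infty}\frac{\ln r_n(G,\delta_n^*)}{\ln n}\ge-\omega(c_G)$$

*form a residual, and hence dense, subset of $\mathcal G$.*

**Remark 5.1.** Part (ii) shows that the exponent cannot be improved even when rates are measured at a fixed prior, as in the classical literature.

**Remark 5.2.** Gupta and Li (2001) expected that sharp bounds would need a separate analysis of each member of (1.1). Theorems 4.1 and 5.1 show that the exponent, which is no longer trivial under truncation, has one formula for all of them. We determine the factor $n^{o(1)}$ only for the normal family.

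## 6. The Normal Family.

Let $f(x|\theta)=\varphi(x-\theta)$ and $h=\varphi$, the standard normal density. Let $t>0$. We call $S=\{|x|\ge t\}$ two-sided and $S=[t,\infty)$ one-sided.

**6.1. Exact rates.** Here $t$ is fixed, and $\rho_n$ is given by (1.3) or (1.4). In the two-sided case the kernel which extrapolates the density to $x\in(-t,t)$ is elementary:

$$L(u,x)=e^{\tau\sqrt{t^2-x^2}}\ \frac{\sin(\tau\sqrt{u^2-t^2})}{\pi|u-x|},\qquad u\in S,\quad\tau=\sqrt{\ln n}. \tag{6.1}$$

**Lemma 6.1.** *We have $e_n(x)^2\lesssim\rho_n(x)$, uniformly on compact sets disjoint from $S$.*

**Lemma 6.2.** *Let $G_*\in\mathcal G$ satisfy $f_{G_*}(x)\gtrsim(1+x^2)^{-2}$ and $c_{G_*}\notin S\cup\{0\}$. Then there is a perturbation of size $\rho_n(c_{G_*})^{1/2}$.*

**Theorem 6.1.** (i) *Let $G_0\in\mathcal G$ and $c_{G_0}\notin S$. For every sufficiently small neighborhood $\mathcal U$ of $G_0$,*

$$\inf_{\delta_n^*}\ \sup_{G\in\mathcal U}\ \frac{r_n(G,\delta_n^*)}{\rho_n(c_G)}\asymp1.$$

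*The monotone test (4.1) attains this order.*

(ii) *In the two-sided case, the minimax risk for estimating the reporting probability, over all priors, is*

$$\inf_{\hat F_n}\ \sup_G\ E\big(\hat F_n-F_G(S)\big)^2\asymp\frac{\exp\{2t\sqrt{\ln n}\}}{n\sqrt{\ln n}}.$$

**Remark 6.1.** Putting $d=0$ in (1.4) gives Liang's rate $(\ln n)^{3/2}/n$. At a positive distance from $S$, both filters cost more than any power of $\ln n$, and the one-sided filter costs far more than the two-sided one.

**6.2. The horizon.** Now $t=t_n$ is an arbitrary positive sequence, possibly constant. No constant in this subsection depends on $t$. We write $\hat g(v)=\int g(x)e^{-ivx}dx$. The first lemma gives a deconvolution kernel which reaches a distance $2\tau/\pi$ beyond its own support.

**Lemma 6.3.** *Let $\tau\ge2$. Let $\psi$ vanish on $(-\infty,t-2\tau/\pi]$, and let $\psi'$ be a Schwartz function. There is a function $K$, vanishing outside $[t,\infty)$, with*

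$$\|K\|_\infty\lesssim\tau^{3/2}e^{\tau^2/2}\|\psi\|_\infty,\qquad\|K*\varphi-\psi\|_\infty\lesssim\frac1\tau\int v^2|\widehat{\psi'}(v)|dv.$$

The second lemma shows that, seen from $S$, anything further away can be imitated by a measure of negligible mass.

**Lemma 6.4.** *For every $\epsilon>0$ there is a sequence $\eta_n\to0$ with the following property. If the signed measure $A$ is carried by $\{\theta:\operatorname{dist}(\theta,S)\ge d_n^*+\epsilon\}$, there is a signed measure $A'$ with*

$$\|A'\|_{\rm tv}\le\eta_n\|A\|_{\rm tv},\qquad\int_S\{1+(|u|-t)^2\}f_{A-A'}(u)^2du\le\frac{\eta_n^2}{n}\|A\|_{\rm tv}^2.$$

**Theorem 6.2.** *Let $S$ be one-sided or two-sided, and fix $\epsilon>0$.*

(i) *Let $\psi_n$ be translates of a fixed smooth function of compact support. Suppose that the support of $\psi_n$ lies within distance $d_n^*-\epsilon$ of one of the half-lines forming $S$. Then there are statistics $T_n$ with*

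$$\sup_GE\Big(F_G(S)\,T_n-\int\psi_n\,dG\Big)^2\to0.$$

(ii) *Let $M_n,M_n'$ be positive measures, with total masses in $[1,2]$, which agree on $\{\theta:\operatorname{dist}(\theta,S)<d_n^*+\epsilon\}$. There are priors $G_n,G_n'$ of bounded support whose total variation distances from the normalizations of $M_n,M_n'$ tend to zero, and for which the total variation distance between the two laws of $(X_1,\dots,X_n)$ tends to zero.*

**Theorem 6.3.** *Let $\theta_0=0$ and $\mathcal R_n=\inf_{\delta_n^*}\sup_Gr_n(G,\delta_n^*)$, where the supremum is over all priors with finite mean.*

(i) *In the one-sided case, $\mathcal R_n\to0$ if and only if $d_n^*-t_n\to\infty$.*

(ii) *In the two-sided case, $\mathcal R_n\to0$ if and only if $\liminf(d_n^*-t_n)\ge0$.*

(iii) *In the two-sided case, if $\liminf(d_n^*-t_n)>0$, there are estimators with $\hat F_n/F_G(S)\to1$ in probability, uniformly in $G$. If $\liminf(d_n^*-t_n)<0$, no estimator of $F_G(S)$ is uniformly consistent.*

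*Monotone tests suffice in* (i) *and* (ii).

**Remark 6.2.** Solving $d_n^*=t+o(1)$ gives the critical sample size $\exp\{\pi^2t^2/4+o(t)\}$. The constant $2/\pi$ cannot be read off from the normal tail. A point mass at $t$ and an equal mixture of point masses at $t$ and $t-d$ can be told apart up to $d=(1-\epsilon)\sqrt{\ln n}$. The horizon is nearer because the rest of the prior is unknown.

## 7. Proofs.

**7.1. Some Lemmas.** The next three lemmas are proved in the appendix.

**Lemma 7.1.** *Let $a>-\infty$, $x_0\in(a,b)\setminus S$ and $\epsilon>0$. There are $\sigma,\lambda>0$ and a function $\Phi$, analytic on $\Sigma^+=\{a-\sigma<\operatorname{Re}z<b+\sigma\}$ and real on the real axis, such that*

$$|\Phi|\le1\text{ on }\Sigma^+,\quad|\Phi|\le e^{-\lambda}\text{ on }S,\quad|\Phi(x_0)|\ge e^{-\lambda(\omega(x_0)+\epsilon)},\quad\Phi'(x_0)\ne0.$$

For $\tau\ge2$ and $p$ outside the segment $[-i\tau,i\tau]$, define

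$$\ell(p)=\frac1{2\pi}\int_{-\tau}^\tau\frac{\tau^2-v^2}{p-iv}\,dv,\qquad\Psi(p)=e^{\ell(p)},\qquad\Lambda=\frac{2\tau^3}{3\pi}.$$

Let $\ell_\pm(v)$ and $\Psi_\pm(v)$ be the limits at $iv$ from the right ($+$) and from the left ($-$). On the closed right half-plane put $\zeta(p)=(\tau^2+p^2)/2-\ell(p)$.

**Lemma 7.2.** *The following hold with absolute constants.*

(i) *$\Psi$ is bounded and $|\Psi|\ge1$ on $\operatorname{Re}p>0$. The functions $\Psi_\pm$ are continuous and agree for $|v|\ge\tau$. Also $\Psi_\pm(-v)=\overline{\Psi_\pm(v)}$ and $|\Psi_\pm(v)|=\exp\{\pm(\tau^2-v^2)_+/2\}$. For $|p|\ge2\tau$,*

$$\ell(p)=\frac\Lambda p-\frac{\Lambda\tau^2}{5p^3}+O(\tau^7|p|^{-5}).$$

(ii) *$\|\ell_\pm'\|_2\lesssim\tau^{3/2}$ and $|\tau^2-v^2|\,(|\ell_\pm'(v)|+|\ell_\pm''(v)|)\lesssim\tau^3$.*

(iii) *$|\exp\{\zeta(iv)-2i\tau v/\pi\}-1|\lesssim|v|^3/\tau$ for all real $v$.*

(iv) *$\operatorname{Re}\zeta(\gamma+iv)\le2\tau\gamma/\pi+\gamma^3/\tau$ for $\gamma>0$ and all real $v$.*

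By the Paley–Wiener theorem, $g\in L^2$ vanishes on $(-\infty,0)$ exactly when $\hat g(v)$ is the boundary value at $iv$ of a function in the Hardy space $H^2$ of the right half-plane. So the Fourier multipliers $\Psi_+$ and $1/\Psi_+$ preserve support in $[0,\infty)$. Their complex conjugates preserve support in $(-\infty,0]$.

For $d>0$ put

$$\kappa=\sqrt{\Lambda/d},\qquad\beta=\frac{\Lambda\tau^2}{5\kappa^3},\qquad D=\kappa e^{2\kappa d-\beta},\qquad R(p)=\frac{\kappa(p^2+\tau^2)^2}{(p+2\kappa)^5},$$

$$k(y)=\frac1{2\pi i}\oint_{|p|=\kappa}\Psi(p)e^{py}dp,\qquad k_R(y)=\frac1{2\pi i}\oint_{|p|=\kappa}R(p)\Psi(p)e^{py}dp.$$

**Lemma 7.3.** *As $\tau\to\infty$, uniformly for $d$ in a compact subset of $(0,\infty)$:*

(i) *$\|k\|_{L^2(0,d)}+\|k'\|_{L^2(0,d)}\lesssim D$.*

(ii) *If $|y-d|\le\tau^{-2}$, then $k_R(y)\asymp\kappa^{-1/2}D$ and $k_R'(y)\asymp\kappa^{1/2}D$.*

(iii) *If $\tau^2=\ln n+O(\ln\ln n)$, then $D^2/n\asymp\rho_n(t-d)$, with $\rho_n$ as in (1.4).*

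We also need a bound for the Hellinger distance. For nonzero vectors in $L^2(S)$, $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Hence, for positive measures $M,M'$, the squared $L^2$ distance between the square roots of their truncated densities (1.2) is at most

$$\frac{4}{\int_Sf_M}\int_S\frac{f_{M-M'}^2}{f_M}\,dx. \tag{7.1}$$

If (7.1) is $O(1/n)$, the two laws $P,P'$ of the sample satisfy $\int dP\wedge dP'\gtrsim1$. If it is $o(1/n)$, their total variation distance tends to zero.

**7.2. Proof of Lemma 3.1.** Take a compact finite union of nondegenerate intervals $S'\subset S$. Take $[a',b']\subset(a,b)$ containing $S'\cup I$ in its interior. Let $\omega'$ be the harmonic measure of $S'$ in the strip over $(a',b')$. A path which hits $S$ before leaving $\Sigma$ does so within a compact part of $\Sigma$. So $\omega'\uparrow\omega$ as $S'$ and the strip increase, and the convergence is uniform on $I$ by Dini's theorem. We can therefore fix $S'$, the strip and a small radius $\sigma$ so that $\omega'(z)\ge\omega(x)-\epsilon$ whenever $x\in I$ and $|z-x|\le\sigma$.

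Suppose that $\|\Delta\|_{\rm tv}\le1$ and $\int_S|f_\Delta|\le n^{-1/2}$. Cover $S'$ by finitely many short subintervals of $S'$. On each, (2.2) shows that $\alpha_\Delta$ is within $O(1/n)$ of a Taylor polynomial $P$ of degree $m=\lceil\log_2n\rceil$. Nikolskii's inequality $\|P\|_\infty\lesssim m^2\|P\|_1$ on that interval gives $|\alpha_\Delta|\lesssim(\ln n)^2n^{-1/2}$ on $S'$. The two-constants theorem and Cauchy's estimate now give $|w_\Delta(x)|\le e$, where $e=n^{-\omega(x)/2+\epsilon}$.

By homogeneity, every $\Delta$ satisfies

$$|w_\Delta(x)|\le e\max\Big\{\|\Delta\|_{\rm tv},\ \sqrt n\int_S|f_\Delta|\Big\}.$$

Extend the functional $(\Delta,f_\Delta|_S)\mapsto w_\Delta(x)$, by the Hahn–Banach theorem, to the product of the space of measures and $L^1(S)$. The extension has the form $(\Delta,g)\mapsto J(\Delta)+\int_SKg$, with $|J(\Delta)|\le e\|\Delta\|_{\rm tv}$ and $|K|\le\sqrt n\,e$. Taking point masses for $\Delta$ gives (3.1). $\square$

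**7.3. Proof of Lemmas 4.1 and 4.2.** By the Neyman–Pearson lemma, $\delta_n$ accepts $H_1$ at least as often as $\delta_n^0$ when $\theta>\theta_0$, and at most as often when $\theta<\theta_0$. So it suffices to bound the regret of $\delta_n^0$.

Fix $x\in I_n$. Write $e=\bar e_n(x)$, $F=F_G(S)\le1$ and $y=|w_G(x)|/e$. Suppose $y\ge2$. By (3.1), $EW_n(x)$ has the sign of $w_G(x)$ and modulus at least $ye/(2F)$. Each $K_n(X_j,x)$ has variance at most $ne^2/F$ and is within $2ne$ of its mean. By Bernstein's inequality,

$$P\{\delta_n^0(x)\ne\delta_G(x)\}\le\exp\Big\{-\frac{y^2}{4F(2+2y/3)}\Big\}\le\exp\{-y/7\}.$$

The bound $2\exp\{-y/7\}$ therefore holds for all $y\ge0$. Lemma 4.1 follows from (2.1).

For Lemma 4.2, the last two integrals in Lemma 4.1 vanish once $c_G\in I_n$. If $x\in I_n$ and $|x-c_G|>1/\ln n$, then $|w_G(x)|\ge(\ln n)^{-2}$ by (2.4). Since $\int|w_G|h\le\int|\theta-\theta_0|dG$, these points contribute $O(\exp\{-(\ln n)^2/7\})=o(n^{-2})$. Let $e$ be the supremum of $\bar e_n$ over the other points. By (2.3) they contribute at most a constant times $\int|y|\exp\{-|y|/(Ce)\}dy\asymp e^2$. $\square$

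**7.4. Proof of Lemma 5.1.** The first two claims follow from (5.1) and (2.3). By (7.1), the two laws of the sample have a common part of mass bounded away from zero.

Let $c_\pm$ be the critical points. At $c_+$ we have $w_{G_*+\Delta_n^-}=-w_{\Delta_n}$, so (2.3) gives $|c_+-c_-|\gtrsim\epsilon_n$. On the middle third of the interval between $c_+$ and $c_-$, the two Bayes tests disagree and both $|w_{G_n^\pm}|h\gtrsim|c_+-c_-|$. By (2.1), the two regrets of any test add up to at least a constant times $(c_+-c_-)^2$. $\square$

**7.5. Proof of Lemma 5.2 and Theorem 5.1.** Put $x_0=c_{G_*}$. If $x_0\in S$ or $(a,b)=\mathbb R$, then $\omega(x_0)=1$. In that case $\Delta_n=n^{-1/2}I_{[\theta>\theta_0]}G_*$ is a perturbation of size $n^{-1/2}$.

Otherwise we may assume $a>-\infty$, by reflection. Take $\Phi$ from Lemma 7.1, let $m=\lceil\ln n/(2\lambda)\rceil$, and put

$$Y(z)=\frac{\Phi(z)^me^{\theta_0z}}{(z-a+2\sigma)^2},\qquad g(\theta)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}Y(z)e^{-\theta z}dz.$$

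The function $g$ is real and does not depend on $x\in(a-\sigma,b+\sigma)$. Also $|g(\theta)|\lesssim e^{-(\theta-\theta_0)x}$, uniformly in $x$ and $m$.

For $\theta\le\theta_0$ we have $1/c(\theta)\le e^{(\theta-\theta_0)a}/c(\theta_0)$. Letting $x\downarrow a-\sigma$ gives $|g(\theta)|/c(\theta)\lesssim e^{-\sigma|\theta-\theta_0|}$. If $b<\infty$, the same argument applies for $\theta>\theta_0$. If $b=\infty$, letting $x\to\infty$ gives $g=0$ there. Thus

$$d\Delta_n(\theta)=(\ln n)^{-2}g(\theta)\,d\theta/c(\theta)$$

is carried by $\Omega$ and has norm $O((\ln n)^{-2})$. By Fourier inversion, $\alpha_{\Delta_n}=(\ln n)^{-2}Y$.

On $S$ we have $|f_{\Delta_n}|\lesssim n^{-1/2}f(\cdot|\theta_0)$. The positive function $e^{-\theta_0x}\alpha_{G_*}(x)$ has its minimum at $x_0$, so $f_{G_*}\gtrsim f(\cdot|\theta_0)$. This gives the second condition in (5.1). Finally, $\theta_0Y-Y'=-Y\{m\Phi'/\Phi+O(1)\}$ near $x_0$. For $|x-x_0|\le1/\ln n$, its modulus is of order

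$$m|\Phi(x_0)|^m\gtrsim n^{-(\omega(x_0)+\epsilon)/2}.$$

This proves Lemma 5.2. With Lemma 5.1, it gives Theorem 5.1(i).

For part (ii), note that $\mathcal G$ is an open subset of the complete metric space of priors with finite mean. Both $w_Gh$ and the density (1.2) depend continuously on $G$ in $L^1$, so $r_n(G,\delta_n^*)$ is continuous in $G$. Therefore

$$\{G\in\mathcal G:\ r_n(G,\delta_n^*)>n^{-\omega(c_G)-1/j}\text{ for some }n\ge j\}$$

is open for each $j$. It is dense by part (i). Baire's theorem completes the proof. $\square$

**7.6. Proof of Lemma 6.1.** *Two-sided case.* Let $\tau=\sqrt{\ln n}$. Let $s(z)=\sqrt{t^2-z^2}$ be the principal branch on $\mathbb C\setminus S$. Since $|t^2-z^2|\ge|z|^2-t^2$, we have $\operatorname{Re}s(z)\ge|\operatorname{Im}z|$.

Apply Cauchy's formula to $\varphi(z-\theta)e^{-\tau s(z)}$ on $\{|\operatorname{Im}z|<\tau\}\setminus S$. At $u\in S$, the value of $e^{-\tau s}$ from above minus its value from below is $2i\operatorname{sgn}(u)\sin(\tau\sqrt{u^2-t^2})$. So for $|x|<t$,

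$$\varphi(x-\theta)=\int_SL(u,x)\varphi(u-\theta)du+e^{\tau s(x)}\varrho_\theta(x), \tag{7.2}$$

where $\varrho_\theta$ is the Cauchy integral over the lines $\operatorname{Im}z=\pm\tau$. On each line $\int|\varphi(z-\theta)||dz|=e^{\tau^2/2}$ and $|e^{-\tau s}|\le e^{-\tau^2}$. Hence $|\varrho_\theta|$ and $|\varrho_\theta'|$ are at most $e^{-\tau^2/2}=n^{-1/2}$.

Apply the operator $\varphi(x)^{-1}(\theta_0-x-\partial_x)$ to (7.2). The left side becomes $w_\theta(x)$. The resulting kernel is $O((1+\tau|x|)e^{\tau s(x)})$, and the remainder is at most $n^{-1/2}$ times this order. This is (3.1) with $e^2\lesssim\rho_n(x)$.

*One-sided case.* Let $d=t-x$ and $\tau^2=\ln n+2\ln\ln n$. We have

$$\varphi(x)w_\theta(x)=(\theta_0-x)\varphi(\theta-x)+\varphi'(\theta-x).$$

After translating $t$ to 0, it suffices to find $L_0,L_1$ supported on $[0,\infty)$ with

$$\|L_j\|_2\lesssim D,\qquad\|L_j*\varphi-\varphi^{(j)}(\cdot+d)\|_\infty\lesssim D/\sqrt n. \tag{7.3}$$

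Indeed, (7.3) and Lemma 7.3(iii) give the result.

Put $Q_0=1$ and $Q_1=p+\Lambda$. By Lemma 7.2(i), $p^j\Psi-Q_j\in H^2$. By Cauchy's formula, it equals $\int_0^\infty k^{(j)}(y)e^{-py}dy$ for $\operatorname{Re}p>\kappa$. Uniqueness of the Laplace transform shows that $k^{(j)}\in L^2(0,\infty)$ and that the identity holds for $\operatorname{Re}p>0$. Put $Z_j(p)=\int_0^dk^{(j)}(y)e^{-py}dy$. Define $L_j$ by the Laplace transform

$$\frac1{\Psi(p)}\int_0^\infty k^{(j)}(y+d)e^{-py}dy=e^{pd}\Big\{p^j-\frac{Q_j(p)+Z_j(p)}{\Psi(p)}\Big\}. \tag{7.4}$$

The left side lies in $H^2$, so $L_j$ is supported on $[0,\infty)$.

On the imaginary axis, $p^j-Q_j/\Psi$ is $O(\tau^3)$ for $|p|\le\tau^3$ and $O(\tau^6/|p|)$ otherwise. Its $L^2$ norm is at most a power of $\tau$, and $D$ exceeds every power of $\tau$. Since $|\Psi_+|\ge1$, Lemma 7.3(i) gives the first bound in (7.3).

The Fourier transform of $\varphi^{(j)}(\cdot+d)$ is $(iv)^je^{ivd}e^{-v^2/2}$. By (7.4), the second norm in (7.3) is at most

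$$\int|Q_j(iv)+Z_j(iv)|\,e^{-\max(\tau^2,v^2)/2}dv\lesssim\tau^2e^{-\tau^2/2}D\lesssim D/\sqrt n.\qquad\square$$

**7.7. Proof of Lemma 6.2.** In both cases we construct a real function $g$ whose Fourier transform has compact support. Then $g=f_\Delta$, where $\hat\Delta=e^{v^2/2}\hat g$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\|\Delta\|\lesssim\|\hat\Delta\|_2+\|\hat\Delta''\|_2. \tag{7.5}$$

Also $\varphi w_\Delta=(\theta_0-x)g-g'$. Put $x_0=c_{G_*}$.

*Two-sided case.* Let $\tau=\sqrt{\ln n}-t-2$. Fix a real Schwartz function $B$, positive on $[-t,t]$, with $\hat B$ supported in $[-1,1]$. Put

$$g(x)=B(x)\cosh(\tau s(x)),\qquad\Delta_n=n^{-1/2}\Delta. \tag{7.6}$$

The function $\cosh(\tau s)$ is entire of exponential type $\tau$. It is bounded by $e^{\tau t}$ on $\mathbb R$ and by 1 on $S$. So $\hat g$ is supported in $[-\tau-1,\tau+1]$, and (7.5) gives

$$\|\Delta_n\|\lesssim n^{-1/2}\tau^2e^{(\tau+1)^2/2+\tau t}\le\tau^2e^{-\tau}.$$

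Since $|g|\le|B|$ on $S$, the second condition in (5.1) holds. Since $s'(x_0)\ne0$, we have $|(\theta_0-x)g-g'|\asymp\tau e^{\tau s(x_0)}$ for $|x-x_0|\le1/\ln n$. This gives the third condition.

*One-sided case.* Let $d=t-x_0$ and $\tau^2=\ln n-6\ln\ln n$. Put

$$g(x)=k_R(t-x),\qquad\Delta_n=(n\kappa)^{-1/2}\Delta.$$

Shrinking the contour onto $[-i\tau,i\tau]$ gives

$$k_R(y)=\frac1{2\pi}\int R(iv)\{\Psi_+(v)-\Psi_-(v)\}e^{ivy}dv, \tag{7.7}$$

where the integrand vanishes for $|v|\ge\tau$.

Let $P=\tau^2-v^2$, and note that $\tau^3\asymp\kappa^2$. By Lemma 7.2(ii), $P^2\Psi_\pm$ is continuously differentiable, including at $\pm\tau$. Moreover, it and its first two derivatives are $O((\kappa+|v|)^4|\Psi_\pm|)$. Therefore

$$\Big|\frac{d^j}{dv^j}\{R(iv)\Psi_\pm(v)\}\Big|\lesssim\frac{\kappa}{\kappa+|v|}\,|\Psi_\pm(v)|,\qquad j=0,1,2. \tag{7.8}$$

By (7.5), (7.7) and (7.8), $\|\Delta\|\lesssim\tau^{5/2}e^{\tau^2/2}$. Hence $\|\Delta_n\|=o(1/\ln n)$.

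Since $R\Psi\in H^2$, the term with $\Psi_+$ in (7.7) contributes nothing for $y<0$. As $|\Psi_-|\le1$, Plancherel's identity and (7.8) give

$$\int_S(1+x^2)^2g(x)^2dx\lesssim\int\frac{\kappa^2\,dv}{(\kappa+|v|)^2}\asymp\kappa.$$

This is the second condition in (5.1). By Lemma 7.3(ii), $|w_{\Delta_n}|\asymp D/\sqrt n$ for $|x-x_0|\le1/\ln n$. Lemma 7.3(iii) gives the third condition. $\square$

**7.8. Proof of Theorem 6.1.** On compact sets disjoint from $S$, we have $\rho_n(x)\asymp\rho_n(x')$ whenever $|x-x'|\le1/\ln n$. So the upper bound in (i) follows from Lemmas 4.2 and 6.1.

For the lower bound, take a prior $\Gamma$ with finite mean, with density at least a constant times $(1+\theta^2)^{-2}$, and with $w_\Gamma(0)\ne0$. For small $\eta>0$, the prior $G_*=(1-\eta)G_0+\eta\Gamma$ is interior to $\mathcal U$ and satisfies the hypotheses of Lemma 6.2. Apply Lemma 5.1.

For (ii), let $\tau=\sqrt{\ln n}$ and $V=\tau^{-1/2}e^{\tau t}$. By Laplace's method, $\int_{-t}^te^{\tau s(x)}dx\asymp V$. Put $K(u)=1+\int_{-t}^tL(u,x)dx$.

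For $|x|\le t/2$ we have $|L|\lesssim e^{\tau s(x)}$. For $t/2<|x|<t$, the inequality $|\sin(\tau\sqrt{u^2-t^2})|\lesssim\tau\sqrt{|u|-t}$ gives

$$|L|\lesssim\tau e^{\sqrt3\tau t/2}(t-|x|)^{-1/2}.$$

Hence $|K|\lesssim V$. By (7.2), $\int_SKf_G=1+O(V/\sqrt n)$. Also $F_G(S)\ge\int_S\varphi$ for every $G$. So $T=n^{-1}\sum_jK(X_j)$ estimates $1/F_G(S)$ with mean squared error $O(V^2/n)$. Then $1/\max(1,T)$ estimates $F_G(S)$ at least as well.

Conversely, take $\Delta_n$ from (7.6) and the priors proportional to $\Gamma+\Delta_n^\pm$. By (7.1), their sample laws overlap by a constant amount. The two unnormalized marginals give masses to $S$ which differ by $O(n^{-1/2})$. Their masses on $(-t,t)$ differ by $n^{-1/2}\int_{-t}^tg\asymp V/\sqrt n$. All four masses are of order 1. So the two values of $F_G(S)$ differ by an amount of order $V/\sqrt n$, which gives the lower bound $V^2/n$. $\square$

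**7.9. Proof of Lemma 6.3.** By Lemma 7.2(i), $1/\Psi-1\in H^2$ and $|1/\Psi_+-1|\lesssim\min\{1,\tau^3/|v|\}$. With Lemma 7.2(ii), this shows that $1/\Psi_+-1$ and its derivative have $L^2$ norms $O(\tau^{3/2})$. So $1/\Psi_+$ is the Fourier transform of a real signed measure $\nu$ on $[0,\infty)$ with $\|\nu\|_{\rm tv}\lesssim\tau^{3/2}$. Define

$$K=e^{\tau^2/2}\,\nu*\psi(\cdot-2\tau/\pi).$$

It has the stated support and size. If $\psi$ is a Schwartz function, the Fourier transform of $K*\varphi$ is

$$\exp\{\zeta(iv)-2i\tau v/\pi\}\,\hat\psi(v),$$

and Lemma 7.2(iii) gives the error bound. In general, apply this bound to the Schwartz function $\psi-\psi(\cdot-y)$ and let $y\to\infty$, using bounded convergence. $\square$

**7.10. Proof of Lemma 6.4.** Let $\tau=\sqrt{\ln n}$ and $\|A\|_{\rm tv}=1$.

*One-sided case.* Translate $t$ to 0. Define $q$ by $\hat q=\hat f_A/\overline{\Psi_+}$. Then $q=q_0*A$, where

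$$q_0(y)=\frac{e^{-\tau^2/2}}{2\pi i}\int_{\operatorname{Re}p=0}e^{\zeta(p)-py}dp.$$

Move the line to $\operatorname{Re}p=\gamma=\tau^{1/3}$. For $|v|\le2\tau$ use Lemma 7.2(iv). For $|v|>2\tau$ use $\operatorname{Re}\zeta\le(\tau^2+\gamma^2-v^2)/2\le-v^2/4$. This gives

$$|q_0(y)|\lesssim\tau n^{-1/2}e^{-\gamma(y-d_n^*)}.$$

Since $A$ is carried by $(-\infty,-d_n^*-\epsilon]$, we get $|q(x)|\lesssim\tau n^{-1/2}e^{-\gamma(x+\epsilon)}$ for $x\ge0$. Thus $q_+=qI_{[0,\infty)}$ satisfies

$$\|\hat q_+\|_\infty+\|\hat q_+\|_2+\|\hat q_+'\|_2\lesssim\tau n^{-1/2}e^{-\gamma\epsilon}. \tag{7.9}$$

The multiplier $\overline{\Psi_+}$ preserves support in $(-\infty,0]$. So on $(0,\infty)$, $f_A$ coincides with the function whose transform is $\overline{\Psi_+}\hat q_+$. Define $A'$ by

$$\widehat{A'}=e^{v^2/2}\,(\overline{\Psi_+}-\overline{\Psi_-})\,\hat q_+.$$

On $(0,\infty)$, $f_{A-A'}$ then coincides with the function whose transform is $\overline{\Psi_-}\hat q_+$.

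The multiplier defining $A'$ is continuous, is supported in $[-\tau,\tau]$, and is $O(\sqrt n)$. By Lemma 7.2(ii), its derivative has $L^2$ norm $O(\tau^{3/2}\sqrt n)$. Likewise $|\Psi_-|\le1$ and $\|\Psi_-'\|_2\lesssim\tau^{3/2}$. Now use (7.9) and

$$\|g\|_1\lesssim\|(1+|x|)g\|_2\asymp\|\hat g\|_2+\|\hat g'\|_2.$$

Both assertions follow with $\eta=C\tau^{5/2}\exp\{-\epsilon\tau^{1/3}\}$.

*Two-sided case.* We may assume $t\ge d_n^*+\epsilon$, since otherwise $A=0$. Let $T_R$ be the map $A\mapsto A'$ just constructed for $[t,\infty)$, and let $T_L$ be its mirror image. Both apply to $A$. In addition, $T_R$ applies to every measure on $(-\infty,0]$, and $T_L$ to every measure on $[0,\infty)$.

Start from $A_1^R=T_RA$ and $A_1^L=T_LA$, and define

$$B_j=I_{[\theta>0]}A_j^R+I_{[\theta\le0]}A_j^L,\qquad A_{j+1}^R=T_R(A_j^R-B_j),\qquad A_{j+1}^L=T_L(A_j^L-B_j).$$

This is legitimate, because

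$$A_j^R-B_j=I_{[\theta\le0]}(A_j^R-A_j^L),\qquad A_j^L-B_j=I_{[\theta>0]}(A_j^L-A_j^R).$$

These identities also give $\|A_j^R\|_{\rm tv}+\|A_j^L\|_{\rm tv}\le2\eta^j$. So $A'=\sum_jB_j$ has total variation $O(\eta)$. Moreover,

$$A-A'=(A-A_1^R)+\sum_{j\ge1}(A_j^R-B_j-A_{j+1}^R).$$

Each term has the form $M-T_RM$. The one-sided case and the triangle inequality bound the weighted $L^2$ norm of $f_{A-A'}$ on $[t,\infty)$ by $O(\eta/\sqrt n)$. The left half-line is treated in the same way. Take $\eta_n=C\eta$. $\square$

**7.11. Proof of Theorem 6.2.** Apply Lemma 6.3, or its mirror image, with $\tau^2=\ln n-2\ln\ln n$. Then $2\tau/\pi=d_n^*-o(1)$, and

$$\|K\|_\infty=o(\sqrt n),\qquad\|K*\varphi-\psi_n\|_\infty=o(1). \tag{7.10}$$

Put $T_n=n^{-1}\sum_jK(X_j)$. The variable $F_G(S)T_n$ has mean $\int K*\varphi\,dG$ and variance at most $\|K\|_\infty^2/n$. This proves (i).

For (ii), apply Lemma 6.4 to $A=M_n-M_n'$. Let $\Gamma$ be the sum of the standard Cauchy laws centered at $t$ and $-t$. On $S$ we have $f_\Gamma(u)\gtrsim\{1+(|u|-t)^2\}^{-1}$. Consider

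$$M_n+(A')^-+\sqrt{\eta_n}\,\Gamma\qquad\text{and}\qquad M_n'+(A')^++\sqrt{\eta_n}\,\Gamma.$$

These measures differ from $M_n$ and $M_n'$ by $o(1)$ in total variation, and their difference is $A-A'$. For this pair, (7.1) is $O(\eta_n/n)=o(1/n)$. Finally, restrict both to a bounded interval and normalize them. For each $n$, the interval can be so large that the restriction changes the measures and the sample laws by less than $1/n$. $\square$

**7.12. Proof of Theorem 6.3.** *Sufficiency in* (i) *and* (ii). Fix $M>0$. For $|x|\le M$, the functions $\theta\mapsto w_\theta(x)=-\theta e^{\theta x-\theta^2/2}$ form a bounded set of Schwartz functions. Let $\chi$ be smooth, with values in $[0,1]$, equal to 0 on $(-\infty,\epsilon]$ and to 1 on $[2\epsilon,\infty)$.

In the two-sided case, apply Lemma 6.3 to $\chi(\theta)w_\theta(x)$ and its mirror image to $\chi(-\theta)w_\theta(x)$, with $\tau$ as in (7.10). The support conditions hold for large $n$. The omitted part of $w_\theta(x)$ is $O(\epsilon)$, since $w_0(x)=0$. In the one-sided case use $\chi(\theta+M')w_\theta(x)$, whose omitted part tends uniformly to zero as $M'\to\infty$.

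In both cases $\sup_{|x|\le M}e_n(x)\to0$. Choose $I_n=[-M_n,M_n]$, with $M_n\to\infty$ so slowly that $\sup_{I_n}\bar e_n\to0$. By Lemma 4.1, every $G$ satisfies

$$r_n(G,\delta_n)\le6\sup_{I_n}\bar e_n+2\sup_{\theta\ge0}\ \theta\int_{M_n+\theta}^\infty\varphi(u)du.$$

The right side tends to zero.

*Necessity in* (i) *and* (ii). Let $\Pi_\theta$ be the unit mass at $\theta$. If the condition in (i) fails, then $d_n^*-t_n\le M$ along a subsequence, for some $M>0$. Apply Theorem 6.2(ii) to $\Pi_1$ and $\Pi_1+\Pi_{-M-1}$. If the condition in (ii) fails, then $t_n\ge d_n^*+2\epsilon$ along a subsequence. Apply it to $\Pi_\epsilon$ and $\Pi_{-\epsilon}$.

For either pair, the two functions $w$ have opposite signs and are bounded away from zero on some fixed interval. By (2.2) the same is true for $G_n$ and $G_n'$. Their sample laws merge, so (2.1) bounds the sum of the two regrets away from zero.

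*Part* (iii). Suppose that $\liminf(d_n^*-t_n)>\epsilon$. Choose a smooth $\chi$ which vanishes on $(-\infty,-\epsilon]$ and satisfies $\chi(\theta)+\chi(-\theta)=1$. Add the kernel of Lemma 6.3 for $\chi$ to its mirror image. This gives (7.10) with $\psi_n\equiv1$. Hence $F_G(S)T_n\to1$ in mean square, uniformly in $G$, and we take $\hat F_n=1/\max(1,T_n)$.

If instead $t_n\ge d_n^*+\epsilon$ along a subsequence, apply Theorem 6.2(ii) to $\Pi_{t_n}$ and $\Pi_{t_n}+\Pi_0$. The two reporting probabilities tend to $1/2$ and $1/4$, while the sample laws merge. $\square$

## Appendix.

**Proof of Lemma 7.1.** Brownian motion from $x_0$ almost surely leaves $\Sigma$ at a nonreal point. From such a point, the probability of reaching the real axis before leaving $\Sigma^+$ tends to zero with $\sigma$. So we can fix $\sigma\le1$ such that the probability of hitting the closure $\bar S$ before leaving $\Sigma^+$ is at most $\omega(x_0)+\epsilon/4$.

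Let $\eta=\epsilon/\{4(x_0-a+1)\}$. Take $T\ge a+1/\eta$ beyond all finite endpoints of the intervals of $S$, and put $S^+=\bar S\cap[a,T]$. The harmonic measure of $S^+$ in $\Sigma^+$ is the Green potential of a measure $\mu$ on $S^+$.

Approximate $\mu$ weakly by measures with equal atoms at $x_1,\dots,x_N\in S^+$. Their potentials converge at $x_0$, which is outside $S^+$. By lower semicontinuity of the Green function, their minima over $S^+$ have lower limit at least 1. So for large $N$, with $\lambda=\min_{S^+}\sum_j\mathfrak g(\cdot,x_j)$,

$$\sum_j\mathfrak g(x_0,x_j)\le\lambda\{\omega(x_0)+\epsilon/2\}.$$

We have $\mathfrak g(z,x_j)=-\ln|B_j(z)|$, where $B_j$ maps $\Sigma^+$ conformally onto the unit disc, vanishes at $x_j$, and is real on the real axis. For $\eta'\in[\eta,2\eta]$ put

$$\Phi(z)=e^{-\eta'\lambda(z-a+\sigma)}\prod_jB_j(z).$$

Then $|\Phi|\le1$ on $\Sigma^+$. The product gives $|\Phi|\le e^{-\lambda}$ on $S^+$, and the exponential gives it on the rest of $S$. The bound at $x_0$ follows from the choice of $\eta$. Finally, $\Phi'(x_0)=0$ for at most one value of $\eta'$. $\square$

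**Proof of Lemma 7.2.** The function $\ell$ is odd and is real on the real axis. In the right half-plane, $\operatorname{Re}\ell$ is the Poisson integral of $(\tau^2-v^2)_+/2$. Direct integration gives $\ell(p)=\tau^2\ell_1(p/\tau)$, where

$$\ell_1(p)=\frac1\pi\Big\{(1+p^2)\arctan\frac1p-p\Big\}.$$

These facts and the series for the arctangent give (i).

Next,

$$\ell_1'(p)=\frac2\pi\Big\{p\arctan\frac1p-1\Big\},\qquad\ell_1''(p)=\frac2\pi\Big\{\arctan\frac1p-\frac p{1+p^2}\Big\}.$$

Both are $O(|p|^{-2})$ at infinity. At $\pm i$ the first has only logarithmic singularities, and the second grows like a simple pole. So the boundary values of $\ell_1'$ lie in $L^2$, and $(1+p^2)\ell_1'$ and $(1+p^2)\ell_1''$ are bounded. Scaling gives (ii).

In the right half-plane,

$$\zeta(p)=\frac1\pi\Big\{(\tau^2+p^2)\arctan\frac p\tau+\tau p\Big\}.$$

For $|v|\le\tau/2$, the number $\zeta(iv)-2i\tau v/\pi$ is purely imaginary and is $O(|v|^3/\tau)$. For $|v|>\tau/2$, the left side of (iii) is at most 2, because $\operatorname{Re}\zeta(iv)\le0$. This proves (iii).

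The second derivative of $(\tau^2-v^2)_+/2$ is at least $-1$ in the sense of distributions. The same is therefore true of its Poisson integral. It follows that $\operatorname{Re}\zeta(\gamma+iv)$ is concave in $v$. It is also even, so it is at most $\zeta(\gamma)$. The inequality $\arctan y\le y$ gives (iv). $\square$

**Proof of Lemma 7.3.** Put $N=\kappa d=\Lambda/\kappa$. Then $N\asymp\kappa\asymp\tau^{3/2}$ and $\beta\asymp\tau^{1/2}$. On $p=\kappa e^{i\vartheta}$, $|\vartheta|\le\pi$, Lemma 7.2(i) gives

$$\ell(p)+py=Ne^{-i\vartheta}+\kappa ye^{i\vartheta}-\beta e^{-3i\vartheta}+O(\tau^{-1/2}). \tag{A.1}$$

Since $\beta=o(N)$, for $y\ge0$ the real part is at most $N+\kappa y-\beta-N\vartheta^2/C+o(1)$. Integration over $\vartheta$ gives

$$|k^{(j)}(y)|\lesssim\kappa^{j-1/2}De^{-\kappa(d-y)},\qquad0\le y\le d,\quad j=0,1.$$

This proves (i).

If $|y-d|\le\tau^{-2}$, then $\kappa(y-d)\to0$. Also $\beta/\sqrt N\to0$. So at $\vartheta=u/\sqrt N$ the expression (A.1) is $2N-\beta-u^2+o(1)$, and $R(p)\to3^{-5}$. The function $R$ is uniformly bounded on the circle. By dominated convergence,

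$$k_R^{(j)}(y)=\{3^{-5}+o(1)\}\,\frac{\kappa^{j+1}e^{2N-\beta}}{2\sqrt{\pi N}}.$$

This proves (ii).

Finally,

$$D^2=\frac{2\tau^3}{3\pi d}\exp\Big\{\sqrt{\frac{32d}{3\pi}}\,\tau^{3/2}-\frac{\sqrt{6\pi d^3}}5\,\tau^{1/2}\Big\}.$$

Replacing $\tau^2=\ln n+O(\ln\ln n)$ by $\ln n$ changes the exponent by $o(1)$. This proves (iii). $\square$

## References

[1] Aizenberg, L. (1993). *Carleman's Formulas in Complex Analysis.* Kluwer.

[2] Andrews, I. and Kasy, M. (2019). Identification of and correction for publication bias. *Amer. Econ. Rev.* **109**, 2766-2794.

[3] Bartoš, F. and Schimmack, U. (2022). Z-curve 2.0: Estimating replication rates and discovery rates. *Meta-Psychology* **6**.

[4] Batenkov, D., Demanet, L. and Mhaskar, H. N. (2019). Stable soft extrapolation of entire functions. *Inverse Problems* **35**, 015011.

[5] Chen, H., Guan, J., van Zwet, E. and Ignatiadis, N. (2025). Empirical Bayes learning from selectively reported confidence intervals. arXiv:2512.13622.

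[6] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

[7] Daskalakis, C., Kontonis, V., Tzamos, C. and Zampetakis, M. (2021). A statistical Taylor theorem and extrapolation of truncated densities. *Proc. 34th Conference on Learning Theory.*

[8] Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. *Found. Comput. Math.* **19**, 297-331.

[9] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19**, 633-667 and 668-701.

[10] Greenshtein, E. and Ritov, Y. (2026). Empirical Bayes estimation of the mean of a function of the latent variable with applications to the treatment of nonresponse. arXiv:2607.07516.

[11] Gupta, S. S. and Li, J. (2001). Monotone empirical Bayes tests based on kernel sequence estimation. *Technical Report #01-03, Department of Statistics, Purdue University.*

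[12] Hedges, L. V. (1984). Estimation of effect size under nonrandom sampling. *J. Educ. Statist.* **9**, 61-85.

[13] Ibragimov, I. (2001). Estimation of analytic functions. In *State of the Art in Probability and Statistics*, IMS Lecture Notes **36**, 359-383.

[14] Johns, M. V., Jr. and Van Ryzin, J. (1972). Convergence rates for empirical Bayes two-action problems, II. Continuous case. *Ann. Math. Statist.* **43**, 934-947.

[15] Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* **27**, 272-299.

[16] Liang, T. (2000). On an empirical Bayes test for a normal mean. *Ann. Statist.* **28**, 648-655.

[17] Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proc. Natl. Acad. Sci. USA* **113**, 13283-13288.

[18] Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

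[19] Polyanskiy, Y. and Wu, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

[20] Ransford, T. (1995). *Potential Theory in the Complex Plane.* Cambridge University Press.

[21] Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 157-163.

[22] Saff, E. B. and Totik, V. (1997). *Logarithmic Potentials with External Fields.* Springer.

[23] Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**, 901-915.

[24] Van Houwelingen, J. C. (1976). Monotone empirical Bayes tests for the continuous one-parameter exponential family. *Ann. Statist.* **4**, 981-989.

[25] Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series.* MIT Press.
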